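# Temporal Binding as an Odor Code in Sparse Integrate-and-Fire Networks of Large In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the locust antennal lobe suggest that an odor can be read from triplets of projection neurons that fire together, even when the odor does not drive them. We prove a form of this hypothesis for a conductance-based integrate-and-fire network of $N$ neurons with random connectivity and Poisson input. An odor is an arbitrary third of the projection neurons. The mean in-degree $K$ is large but may stay fixed as $N\to\infty$, and the input rates are at least of order $K^{3/2}$. We assume that an associated three-cell circuit has a nondegenerate stable rhythm. We verify this for suitable strong synapses whenever excitation decays faster than fast inhibition and only the odor-driven cells are suprathreshold. The network then oscillates for $e^N$ cycles, and the latencies of most undriven neurons are random projections of the odor. For a coincidence window $K^{-1/2-\alpha}$, $0<\alpha<1/4$, any $7N/(\alpha\log K)$ undriven projection neurons discriminate any two odors that differ in at least $N/\log^2K$ neurons. We also find the sharp number of neurons whose spikes in one volley, timed at this resolution, determine a random odor to this accuracy. It equals the counting bound.

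## 1. Introduction

An odor makes the projection neurons (PNs) and inhibitory local neurons (LNs) of the insect antennal lobe (AL) oscillate collectively [13, 21]. Abolishing the oscillation impairs the discrimination of similar odors [20], and the cells that read the output of the AL act as coincidence detectors [16]. These findings led to the hypothesis of *temporal binding*: the odor is represented by the groups of PNs that repeatedly fire together. Patel, Rangan and Cai [15] quantified this idea by a binding index for triplets of PNs.

Pyzza, Newhall, Kovačič, Zhou and Cai [17] found odor-specific bound neurons in a sparse integrate-and-fire (I&F) network, in simulations with 100 neurons and three odors. They emphasized the neurons that are recruited by the network and receive no odor input. They also observed that the bound set hardly depends on the threshold imposed on the index. Their analysis then passes to all-to-all coupling and a uniform odor, which retains the oscillation but removes the code. This leaves open whether binding survives in a large noisy network, whether it separates all odors, and how much information it carries.

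We address these questions for large in-degree and a coincidence window narrower than a spike volley. We proceed in three steps.

In the first step, we show that a stable rhythm of a deterministic three-cell circuit is inherited by the sparse, noisy network for exponentially many cycles. We also construct such rhythms. At this level all odors look alike, since nearly every neuron fires once per cycle.

In the second step, we resolve the interior of a volley, whose width is of order $K^{-1/2}$. The latency of an undriven PN is an affine function of the number of its presynaptic neurons that the odor drives. The mean error is $O(K^{-3/4})$, outside a small exceptional set. The difficulty is that the presynaptic spikes are themselves displaced by amounts of order $K^{-1/2}$, and these displacements depend on the same graph and on the whole past. We show that their effect is a common shift plus a smaller error, uniformly over the odors.

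In the third step, we deduce the coding theorems. The binding pattern is reproducible across trials. One network separates all pairs of odors that differ in at least $N/\log^2K$ PNs, and any set of undriven PNs larger than a constant times $N/\log K$ suffices for this. Finally, a single volley attains the counting bound for approximate recovery of a random odor.

Several ingredients have precedents. Oscillations in sparse networks were analyzed by approximate methods in [5, 10]. Börgers and Kopell [2] derived the $K^{-1/2}$ width from the response of a population to a single synaptic pulse, and explained how decaying inhibition erases initial conditions. We use that mechanism in Appendix E. Denker et al. [8] predicted, by linearization, the spike patterns produced by heterogeneous coupling.

Among rigorous results, Coppini [6] proved that the noisy Kuramoto model on graphs of diverging degree stays synchronized for almost exponential times. We borrow his use of the cut norm; see also [11]. Luçon and Poquet [14] treated periodic mean-field diffusions on times of order $N$. Song [19] proved a finite-time limit for excitatory–inhibitory threshold-reset networks on moderately sparse graphs. These limit theorems describe population averages, which in our setting do not carry the odor.

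Coding by synchrony under a common rhythm was proposed in [3, 4, 12]. Random projections appear in rate-based theories of sensory coding [1, 7]. Our final counting argument is of the coin-weighing type [9, 18]. We know of no earlier proof that the dynamics of a recurrent, noisy spiking network produce a binding code.

Section 2 describes the model, the binding index and the circuit. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–E.

## 2. Methods

### 2.1. Integrate-and-Fire Model

We use the neurons and synapses of [17]. There are $3N/4$ PNs and $N/4$ LNs. Below the threshold $V_T$, the voltage of neuron $i$ obeys

$$
\tau\dot v_i=-(v_i-\varepsilon_R)-\sum_{P\in\{E,F,S\}}g_i^P(t)\,(v_i-\varepsilon_P), \tag{1}
$$

where $\varepsilon_S<\varepsilon_F<\varepsilon_R<V_T<\varepsilon_E$. The labels $E,F,S$ denote excitation, fast inhibition and slow inhibition. On reaching $V_T$ the neuron spikes, and is then held at $\varepsilon_R$ for a refractory period $r>0$. At other times we call it *free*.

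The *output* $x_j^P(t)$ of neuron $j$ is the sum of $k_P(t-t')$ over its spike times $t'$. The kernels vanish for $t<0$, and for $t\ge0$,

$$
k_P(t)=\frac{te^{-t/\sigma_P}}{\sigma_P^2}\quad(P=E,F),\qquad k_S(t)=\frac{e^{-t/\sigma_S}-e^{-t/\rho_S}}{\sigma_S-\rho_S}.
$$

Equivalently, $\sigma_P\dot x=-x+h$, where $h$ jumps at spikes and decays exponentially between them. The refractory period makes all outputs uniformly bounded.

An *odor* is any set $O$ of $N/4$ PNs. It divides the network into three classes: the driven PNs $D=O$, the undriven PNs $U$, and the LNs $I$. A neuron $i$ of class $a=a(i)$ has the conductances

$$
g_i^E=\frac1\nu\sum_l k_E(t-\tau_l^i)+\frac{J_a^E}{K}\sum_{j\in D\cup U}A_{ij}x_j^E,\qquad
g_i^P=\frac{J_a^P}{K}\sum_{j\in I}A_{ij}x_j^P\quad(P=F,S). \tag{2}
$$

The times $\tau_l^i$ form independent Poisson processes on $\mathbb R$ of rate $G_a\nu$, so the mean external conductance is $G_a\ge0$. The strengths are nonnegative, with $J_D^P=J_U^P$ and $J_U^E>0$.

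The $A_{ij}$, $i\ne j$, are independent Bernoulli variables with mean $p_j$, and $A_{ii}=0$. Here $p_j=4K/(3N)$ if $j$ is a PN and $p_j=4K/N$ if $j$ is an LN. Thus a neuron has about $K$ inputs from each population. Unlike [17], we use a common mean degree and a common size for the external spikes, and we give all LNs the same mean drive.

There are no network spikes before time $0$, and the initial voltages lie in $[\varepsilon_S,V_T)$. We fix three values $v_a^0$ in this interval and put $\iota=\langle|v_i(0)-v^0_{a(i)}|\rangle$. Throughout, $\langle\cdot\rangle=N^{-1}\sum_i$.

### 2.2. Diagnostic Tools

Fix a recording interval and a window $w>0$. Let $P_{j,k|i}$ be the fraction of the recorded spikes of $i$ that lie within $w$ of a spike of $j$ and of a spike of $k$. Set it to zero if $i$ is silent. The *binding index* [15] is

$$
BI_w(i,j,k)=\min\{P_{j,k|i},\,P_{i,k|j},\,P_{i,j|k}\}.
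$$

For a fixed $\alpha\in(0,1/4)$ we use the scales

$$
\eta=K^{-1/2},\qquad \omega=K^{-\alpha},\qquad w=\eta\omega,\qquad \beta=(\log K)^{-2}. \tag{3}
$$

Two odors are *far apart* if $|O\setminus O'|\ge\beta N$. For large $K$, such odors may still share almost all their neurons.

### 2.3. Three-Cell Circuit

With all-to-all coupling and constant drive, a synchronous class behaves as one cell. This gives a circuit of three cells $D,U,I$, which obey (1) with inputs

$$
g_a=(G_a,0,0)+\sum_b\pi_b\gamma_{ab},\qquad(\pi_D,\pi_U,\pi_I)=(\tfrac13,\tfrac23,1). \tag{4}
$$

Here $\gamma_{ab}=(J_a^Ex_b^E,0,0)$ for $b=D,U$, and $\gamma_{aI}=(0,J_a^Fx_I^F,J_a^Sx_I^S)$.

When all cells are free, the state is $X=(v_D,v_U,v_I,y)$. The vector $y\in[0,\infty)^6$ consists of the pairs $(x,h)$ for the pooled excitatory output and the two inhibitory outputs. The *onset solution* starts from $(v_D^0,v_U^0,v_I^0,0)$.

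The response of a cell is *regular* on $[0,L]$ if it is free at $0$ and near $L$, and $\dot v(t^-)>0$ at each spike time $t$. A circuit solution is regular if its three responses are.

**Definition.** A *stable rhythm* is a $T$-periodic circuit solution $\bar X$, regular on $[0,T]$, in which each cell $a$ fires once per period, at time $\phi_a\in(0,T)$, and which has the following properties.

**(R1)** It is exponentially stable. That is, there are $C$ and $\lambda<1$ such that every solution with $\Delta=|X(0)-\bar X(0)|$ small satisfies $|X(mT+s)-\bar X(0)|\le C\lambda^m\Delta$ for some $|s|\le C\Delta$ and all integers $m\ge1$. Moreover, the onset solution has $\bar X(0)$ as a limit point, and has positive slope at all its spikes.

**(R2)** Each periodic input $\bar g_a$ entrains a single cell. That is, under this input the map $v(0)\mapsto v(T)$ has derivative $\lambda_a\in(-1,1)$ at $\bar v_a(0)$. Moreover, for each $\zeta>0$ and each sufficiently large integer $m$ there is $\delta>0$ with the following property. From any initial state, any input $g\ge0$ with $\|g-\bar g_a\|_{L^1(0,mT)}\le\delta$ leaves the cell free at time $mT$, with $|v(mT)-\bar v_a(0)|\le\zeta$.

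These conditions do not involve $N$, $K$ or $\nu$.

Now freeze the outputs and replace the input of cell $U$ by $g_U+z\gamma_{Ub}$. The *sensitivity* $\chi_b$ of a spike of $U$ is the derivative of its time at $z=0$. For a stable rhythm we use the periodic response to the modified input. The linearization in Lemma A.1 gives

$$
\chi_b=-\frac{1}{\tau(1-\lambda_U)\,\dot{\bar v}_U(\phi_U^-)}\int_{\phi_U-T+r}^{\phi_U}e^{-\int_t^{\phi_U}\Gamma}\sum_P\bar\gamma_{Ub}^P(t)\,\big(\varepsilon_P-\bar v_U(t)\big)\,dt, \tag{5}
$$

where $\Gamma=(1+\sum_P\bar g_U^P)/\tau$. In particular $\chi_U<0$. We call a rhythm, or a single spike, *nondegenerate* if $\chi_D\ne\chi_U$.

For the first spike of $U$ in the onset solution, (5) holds with lower limit $0$ and without the factor $1-\lambda_U$. If this spike has positive slope and $D$ has fired earlier, then $\chi_D<0=\chi_U$. Such a spike is therefore always nondegenerate.

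## 3. Results

We assume throughout that

$$
K_0\le K\le N/4,\qquad \nu\ge K^{3/2}. \tag{6}
$$

The positive constants $K_0,C,c,\iota_0$ and $\lambda<1$ may depend on the circuit and on fixed parameters such as $\alpha$. They do not depend on $N$, $K$, $\nu$ or the odor.

Appendices B and D define a set of *good graphs*, of probability at least $1-2e^{-N}$. For each odor, Appendix B defines a set of input realizations, the *good trials*, of probability at least $1-e^{-N}$. Theorems 2–4 hold for every good graph, every odor and every good trial. In particular, the odor may be chosen with knowledge of the graph.

### 3.1. Network Oscillations

We first show that stable rhythms exist. Let $V_a=(\varepsilon_R+G_a\varepsilon_E)/(1+G_a)$ be the voltage toward which the external drive alone pulls a cell.

**Theorem 1.** *Suppose that $\sigma_E<\sigma_F$ and $V_U,V_I<V_T<V_D$. Fix the other time constants, the slow strengths $J_a^S$ and the values $v_a^0$ arbitrarily. There are $\kappa_0,M_0>0$ such that the following holds. Let*

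$$
J_D^E=J_U^E=\Lambda,\qquad J_I^E=\kappa\Lambda,\qquad J_a^F=M_a\Lambda,
$$

*where $0<\kappa<\kappa_0$, $M_D=M_U$ and $M_a>M_0$. For all sufficiently large $\Lambda$, locally uniformly in $\kappa$ and $M_a$, the circuit has a nondegenerate stable rhythm.*

The sparse, noisy network inherits any stable rhythm, whether or not it comes from Theorem 1.

**Theorem 2.** *Suppose that the circuit has a stable rhythm and that $\iota\le\iota_0$. There are times $s_0<s_1<\cdots$, with $s_0\le C$, such that for $0\le n\le e^N$,*

$$
|s_{n+1}-s_n-T|+\big\langle\min\{1,|t_{i,n}-s_n-\phi_{a(i)}|\}\big\rangle\le C(\eta+\lambda^n). \tag{7}
$$

*Here $t_{i,n}$ is the spike time of $i$ in the cycle $[s_n,s_{n+1})$ if there is exactly one such spike, and $t_{i,n}=\infty$ otherwise.*

After $O(\log K)$ cycles, all but $O(N/\sqrt K)$ neurons therefore fire exactly once in each cycle, whatever the odor.

### 3.2. Odor Response of the Undriven Neurons

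Let $K_{ib}$ be the number of inputs that neuron $i$ receives from class $b$, and define

$$
\ell_i(O)=K^{-1/2}\sum_b\chi_b\,(K_{ib}-\pi_bK). \tag{8}
$$

Since $K_{iD}+K_{iU}$ does not depend on the odor, $\ell_i(O)$ equals

$$
K^{-1/2}(\chi_D-\chi_U)\sum_{j\in O}A_{ij}
$$

plus a term independent of $O$.

We consider two kinds of volleys.

* A *sustained volley* is a cycle $W=[s_n,s_{n+1})$ with $C\log K\le n\le e^N$, under the hypotheses of Theorem 2.
* A *transient volley* is a fixed interval $W\subset[0,L]$, where the onset solution is regular on $[0,L]$ and $\iota=0$. The closure of $W$ must contain exactly one spike of cell $U$, in its interior, and $\chi_b$ refers to that spike. No stability is assumed.

In both cases $t_i$ denotes the unique spike of $i$ in $W$, or $\infty$ if there is no unique spike.

**Theorem 3.** *There is a set $U_0\subset U$, depending only on the graph and the odor, such that $|U\setminus U_0|\le C\beta N$ and $|\ell_i|\le C/\beta$ on $U_0$. For each sustained or transient volley there is a time $\hat t$ with*

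$$
\frac1N\sum_{i\in U_0}\min\big\{1,\ |t_i-\hat t-K^{-1/2}\ell_i(O)|\big\}\le CK^{-3/4}. \tag{9}
$$

The collective phase $\hat t$ may drift. The latencies $\ell_i$ are the same in all sustained volleys and all good trials.

### 3.3. Discriminability

In the next theorem, the binding index is computed over any nonempty run of consecutive sustained volleys.

**Theorem 4.** *Suppose that the circuit has a nondegenerate stable rhythm and that $\iota\le\iota_0$.*

*(a) Consider two good trials with the same odor. After at most $C\beta N$ undriven PNs are discarded, every triplet of undriven PNs with $BI_w\ge0.1$ in the first trial has $BI_{2w}\ge0.9$ in the second.*

*(b) Let $O$ and $O'$ be far apart, and let $R$ be any set of PNs driven by neither. All but $6N/(\alpha\log K)$ members of $R$ can be grouped into disjoint triplets, depending only on the graph, $R$ and the two odors, with the following properties:*

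* *in any good trial with $O$, all but $C\beta N$ of the triplets have $BI_w\ge0.9$;*
* *in any good trial with $O'$, all but $C\beta N$ of them have $BI_{2w}<0.1$.*

Suppose that $|R|\ge7N/(\alpha\log K)$. Part (b) then supplies at least $cN/\log K$ disjoint triplets that are bound in one trial and unbound in the other, even with the window doubled. If the odor is repeated, part (a) allows only $CN/\log^2K$ such triplets. An observer of $R$ can thus distinguish the two situations without knowing the wiring.

Any binding threshold between $0.1$ and $0.9$ classifies these triplets in the same way. This parallels the insensitivity to the threshold observed in [17].

### 3.4. Capacity of a Single Volley

The number of odors is $e^{(H+o(1))N}$, where

$$
H=\tfrac34\log3-\tfrac12\log2 .
$$

A spike timed with resolution $w$, in a volley of width $\eta$, can convey about $\alpha\log K$ nats. The network attains this limit.

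Fix $q>0$ and a set $R$ of $\lfloor qN/(\alpha\log K)\rfloor$ PNs. Draw the odor uniformly among those disjoint from $R$, independently of the graph. An observer knows the graph and sees

$$
o_i=\lfloor(t_i-t_{\rm med})/w\rfloor,\qquad i\in R .
$$

Here $t_{\rm med}$ is a median of the finite $t_i$, $i\in R$, and $o_i=\infty$ if $t_i=\infty$. The observer *succeeds* by naming an odor that is not far from the true one.

**Theorem 5.** *Fix a nondegenerate transient volley, or the index of a sustained volley of a nondegenerate stable rhythm. If $q>H$, some observer succeeds with probability at least $1-e^{-cN}$. If $q<H$, every observer succeeds with probability at most $e^{-cN}$. The probabilities are over the graph, the odor and the input.*

By the remark after (5), this applies to the first volley of the undriven PNs whenever $\iota=0$, the onset solution is regular, and $D$ fires before $U$. In that case the strength of the slow inhibition and the later fate of the oscillation are irrelevant.

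## 4. Discussion

The oscillation and the code appear at different orders in $K^{-1/2}$. At leading order the network is a three-cell circuit, which supplies a common clock and contains no trace of the identity of the odor. At the next order, fluctuations of the wiring make each undriven PN a random linear measurement of the odor. The all-to-all idealization discards exactly this term. Entrainment makes the measurement reproducible, because it erases the initial voltages and the earlier noise.

The results have several limitations. The constant $K_0$ is large and not explicit, so they do not cover the parameters simulated in [17]. In those simulations the window is fixed and only some undriven PNs join the volleys. In our regime nearly all of them join, and the odor is visible only through a window narrower than the volley. Recordings in the locust have emphasized which cycles a PN joins [21], and we do not claim that the insect uses the finer timing studied here.

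In the rhythms of Theorem 1, slow inhibition plays no essential role. They model the initial oscillatory stage, prolonged indefinitely. Strong slow inhibition is covered for transient volleys, and for sustained volleys when (R1) and (R2) hold. Finally, the observer in Theorem 5 uses exhaustive search. Efficient decoding, and a code based on partial participation, remain open.

## Appendix A. Estimates for a Single Cell

For a cell state $z$ and a voltage $v$, put $d(z,v)=\min\{1,|z-v|\}$ if $z$ is free, and $d(z,v)=1$ if $z$ is refractory.

The *mismatch* of two responses on an interval is $1$ if their spike counts differ or either ends in a refractory state. Otherwise it is the largest difference between corresponding spike times or final voltages, truncated at $1$.

While two cells with inputs $g,g'$ are both free, the difference $u=v'-v$ satisfies

$$
\tau\dot u=-\Big(1+\sum_Pg^P\Big)u+\sum_P(g'^P-g^P)(\varepsilon_P-v'). \tag{A.1}
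$$

**Lemma A.1.** *Let $\bar g\ge0$ be Lipschitz, and let the response to $(\bar v_0,\bar g)$ be regular on $[0,L]$. There are $\delta,C>0$ such that the following hold whenever $g$ is continuous and*

$$
\Delta=|v_0-\bar v_0|+\|g-\bar g\|_{L^\infty(0,L+\delta)}\le\delta .
$$

*(a) The response to $(v_0,g)$ is regular and has the same number of spikes. Its spike times and $v(L)$ differ from the unperturbed ones by bounded linear functionals of $(v_0-\bar v_0,g-\bar g)$, up to errors $C\Delta^2$. The derivative $\partial v(L)/\partial v_0$ is continuous in $(v_0,g)$.*

*(b) Let $|L'-L|\le\delta$. For every state $z$ and every integrable $g'\ge0$, the responses to $(z,g')$ and $(v_0,g)$ on $[0,L']$ have mismatch at most $C\big(d(z,v_0)+\|g'-g\|_1\big)$.*

*Proof.* Continue $\bar v$ through its first spike time $t_1$ without resetting it. Its slope is at least $c$ in a neighborhood of $t_1$, and it is at most $V_T-c$ before that neighborhood. For small $\delta$, the same holds for $v$.

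Put $\Delta'=d(z,v_0)+\|g'-g\|_1$. Part (b) is trivial unless $\Delta'$ is small. In that case (A.1) gives $|v'-v|\le C\Delta'$ until $v'$ fires. Hence the first spikes, and the releases that follow them, differ by at most $C\Delta'$. At the later release the voltages again differ by at most $C\Delta'$. Repeat this for each of the finitely many spikes. After its last release, $\bar v$ stays a positive distance below threshold, so no extra spike occurs. This proves (b) and the first assertion of (a).

Now apply (A.1) to $u=v-\bar v$. Replacing $v$ by $\bar v$ in the forcing term changes $u$ by $O(\Delta^2)$. On the continued free branches, $\dot{\bar v}$ is Lipschitz and $\dot u=O(\Delta)$. The first spike is therefore delayed by

$$
\theta=-u(t_1)/\dot{\bar v}(t_1^-)+O(\Delta^2).
$$

The delayed release amounts to the initial value $u(t_1+r)=-\dot{\bar v}((t_1+r)^+)\,\theta+O(\Delta^2)$. Iteration gives the expansion.

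Finally, $\partial v(L)/\partial v_0$ is the product of the decay factors in (A.1) and one ratio of release slope to threshold slope for each spike. All these factors are continuous in $(v_0,g)$. ∎

The kernels are Lipschitz and spikes are at least $r$ apart. So the mismatch controls the difference between the outputs generated during the interval, and between the variables $h$ at its end. The output at time $t$ does not depend on later input, so we may replace $g'$ by $g$ after time $t$. Part (b) then gives, for the outputs generated since time $0$,

$$
|x'(t)-x(t)|\le C\Big(d(z,v_0)+\int_0^t|g'-g|\Big). \tag{A.2}
$$

No smallness of $g'-g$ is required. This lets us include neurons with atypical degrees or atypical noise.

**Lemma A.2.** *Assume (R2). For each sufficiently large integer $m$ there are $\delta,C>0$ with the following property. Let $g\ge0$ be continuous, let $|v_0-\bar v_a(0)|+\|g-\bar g_a\|_\infty\le\delta$, and let $|L-mT|\le\delta$. Then the response $z'$ to any $(z,g')$ with $g'\ge0$ satisfies*

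$$
d(z'(L),v(L))\le\tfrac12d(z,v_0)+C\|g'-g\|_1 .
$$

*Proof.* Let $C_0\ge1$ be the constant of Lemma A.1(b) for one period. It suffices to prove the inequality at time $(m-1)T$, with $1/(2C_0)$ in place of $1/2$.

By Lemma A.1(a), there is a small interval of radius $\zeta$ about $\bar v_a(0)$ which, for small $\delta$, each one-period map of $g$ sends into itself with Lipschitz constant $\lambda'<1$.

If $d(z,v_0)\le\zeta/2$, the common input $g$ contracts the distance by $\lambda'^{\,m-1}\le1/(2C_0)$. Changing $g$ to $g'$ costs at most $C\|g'-g\|_1$, by Lemma A.1(b) applied period by period.

If $d(z,v_0)>\zeta/2$ and $\|g'-g\|_1\le\delta$, apply (R2) to both cells with tolerance $\zeta/(8C_0)$. Their final distance is at most $\zeta/(4C_0)\le d(z,v_0)/(2C_0)$.

If $\|g'-g\|_1>\delta$, the inequality holds with $C=1/\delta$. ∎

## Appendix B. Persistence of the Oscillation

### B.1. The Graph and the Noise

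**Lemma B.1.** *With probability at least $1-e^{-N}$, every $\xi\in[-1,1]^N$ satisfies*

$$
\Big\langle\Big|\frac1K\sum_j(A_{ij}-p_j)\xi_j\Big|\Big\rangle\le C\big(\eta\,\langle|\xi_i|\rangle^{1/2}+\eta^2\big). \tag{B.1}
$$

*Proof.* Fix a set $S$ and signs $u_i=\pm1$. The sum $\sum_i\sum_{j\in S}u_i(A_{ij}-\mathbb EA_{ij})$ has independent terms bounded by $1$, and variance at most $4K|S|$. By Bernstein's inequality, it exceeds $C(\sqrt{K|S|N}+N)$ with probability at most $e^{-3N}$. There are $4^N$ choices of $(S,u)$, and the missing diagonal contributes at most $N$. This proves (B.1) for indicator vectors.

For general $\xi$, write its positive and negative parts as integrals of indicators of level sets, and use the concavity of the square root. ∎

Good graphs are required to satisfy (B.1). Because (B.1) holds for all $\xi$ at once, it applies to vectors generated by the network itself.

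Let $n_i(t)$ be the external term in (2) minus its mean $G_a$. The exponential formula for Poisson processes gives

$$
\mathbb E\,e^{\pm\sqrt\nu\,n_i(t)}=\exp\Big(G_a\nu\int_0^\infty\big(e^{\pm k_E/\sqrt\nu}-1\mp k_E/\sqrt\nu\big)\Big)\le C .
$$

By Jensen's inequality, $\mathbb E\exp(\sqrt\nu\int_k^{k+1}|n_i|)\le C$. Independence and Markov's inequality now give

$$
\Big\langle\int_k^{k+1}|n_i|\Big\rangle\le C\nu^{-1/2}\le C\eta^{3/2} \tag{B.2}
$$

except with probability $e^{-4N}$. A trial is *good* if (B.2) holds for all integers $0\le k\le e^{2N}$. The rest of Appendices B and C is deterministic.

### B.2. Comparison with the Circuit

Define $\hat g_a$ by (4), with each output replaced by the actual average output of its class. Put $e_i=g_i-\hat g_{a(i)}$. Since the outputs are bounded, (B.1) and (B.2) give

$$
\langle\|e_i\|_1\rangle\le C\eta \tag{B.3}
$$

on every interval of bounded length within the time horizon.

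For each class we introduce a *reference cell*. It starts at $v_a^0$, receives $\hat g_a$, and does not act on the network. Let $\hat X$ consist of the three reference voltages $\hat v_a$ and the population averages $y$. Put

$$
\Delta_\perp(s)=\langle d(z_i(s),\hat v_{a(i)}(s))\rangle ,
$$

where $z_i$ is the state of neuron $i$.

**Lemma B.2.** *Let $Y^*$ be a circuit solution that is regular on $[0,L]$. Suppose that $\hat X(s)$ is close to $Y^*(0)$ and that $\Delta_\perp(s)$ and $\eta$ are small. Let $Y$ be the circuit solution starting from $\hat X(s)$. Then, on $[0,L']$ with $L'$ close to $L$,*

$$
\|g_a^Y-g_a^{Y^*}\|_\infty\le C|Y(0)-Y^*(0)|,
$$

$$
\|\hat g_a(s+\cdot)-g_a^Y\|_\infty+|\hat X(s+L')-Y(L')|\le C(\Delta_\perp(s)+\eta).
$$

*The last bound also holds for the mean mismatch between the neurons and the corresponding cells of $Y$.*

*Proof.* Apply (A.2) to the cells of $Y$ and $Y^*$, and use Gronwall's inequality. This gives the first estimate, so the responses in $Y$ lie within the scope of Lemma A.1.

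Spikes before time $s$ contribute equally to $\hat g_a$ and $g_a^Y$, since both start from the same $y$. Apply (A.2) to each neuron and the cell of its class in $Y$, and average. By (B.3), the function $u(t)=\max_a|\hat g_a(s+t)-g_a^Y(t)|$ satisfies

$$
u(t)\le C\Big(\Delta_\perp(s)+\eta+\int_0^tu\Big).
$$

Gronwall's inequality bounds $u$. Lemma A.1(b), applied to the neurons and to the reference cells, gives the remaining assertions. ∎

### B.3. Proof of Theorem 2

Choose $m$ so that Lemma A.2 applies and $C\lambda^m\le1/2$ in (R1). Put $\Delta_\parallel(s)=|\hat X(s)-\bar X(0)|$, and suppose that $\Delta_\parallel(s)$ and $\Delta_\perp(s)$ are small.

By (R1), there is $L=mT+O(\Delta_\parallel(s))$ such that the circuit solution from $\hat X(s)$ satisfies $|Y(L)-\bar X(0)|\le\Delta_\parallel(s)/2$. By Lemma B.2, $\hat g_a(s+\cdot)$ is uniformly close to $\bar g_a$ on this block of length $L$. Lemma A.2 therefore applies to every neuron and its reference cell. For some $C_1\ge1$ we obtain

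$$
\Delta_\parallel(s+L)\le\tfrac12\Delta_\parallel(s)+C_1(\Delta_\perp(s)+\eta),\qquad
\Delta_\perp(s+L)\le\tfrac12\Delta_\perp(s)+C_1\eta .
$$

For small $\delta$ and $\eta\le\delta/(8C_1^2)$, these inequalities preserve the region $\Delta_\parallel\le\delta$, $\Delta_\perp\le\delta/(4C_1)$.

By (R1), we can choose $s_0$ such that the onset solution is regular on $[0,s_0]$ and ends within $\delta/2$ of $\bar X(0)$. For small $\iota$ and $\eta$, Lemma B.2 places the network in this region at time $s_0$. After $k$ further blocks,

$$
\Delta_\parallel+\Delta_\perp\le C\big(\eta+(3/4)^k\big).
$$

Divide each block into $m$ cycles, the first $m-1$ of length exactly $T$. Lemmas A.1(b) and B.2 give (7), after enlarging $\lambda<1$. ∎

We record two further consequences. On cycle $n$, and slightly beyond its end,

$$
|\hat v_a(s_n)-\bar v_a(0)|+\|\hat g_a(s_n+\cdot)-\bar g_a\|_\infty\le C(\eta+\lambda^n). \tag{B.4}
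$$

Let $\|\cdot\|_{1,k}$ denote the $L^1$ norm on cycle $k$. Iterating Lemma A.2 over whole blocks, and using Lemma A.1(b) within the last block, we get for each neuron and $n'\le n$,

$$
d(z_i(s_n),\hat v_{a(i)}(s_n))\le C\lambda^{n-n'}+C\sum_{k=n'}^{n-1}\lambda^{n-k}\|e_i\|_{1,k}. \tag{B.5}
$$

## Appendix C. Derivation of the Latency Law

We prove Theorem 3. Put $Z_{ib}=\eta(K_{ib}-\pi_bK)$. Applying (B.1) to the indicator of class $b$ gives $\langle|Z_{ib}|\rangle\le C$. By Markov's inequality, the set

$$
U_0=\Big\{i\in U:\ \sum_b|Z_{ib}|\le1/\beta\Big\}
$$

has the stated size. For large $K$ we have $\eta^2/\beta^2\le\eta^{3/2}$.

**Decomposition of the input.** For $j$ in class $b$, write $x_j=x_b^*+\xi_j$. In the transient case, $x_b^*$ is the output in the onset solution. On a sustained cycle $n$, it is $\bar x_b(\cdot-s_n)$. We claim that

$$
\langle|\xi_i(t)|\rangle\le C\eta. \tag{C.1}
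$$

In the transient case this follows from Lemma B.2.

In the sustained case, let $n_1$ be an integer that is a sufficiently large multiple of $\log K$, and let $n\ge2n_1$. By (7), for $k\le n_1$ the spikes of cycle $n-k$ have mean truncated distance at most $C(k+1)\eta$ from $s_n-kT+\phi_b$. Their effect on the present output has weight at most $Ce^{-ck}$. All older spikes contribute at most $Ce^{-cn_1}\le C\eta$. Summation proves (C.1).

For $i\in U$, equation (2) now gives

$$
e_i=\eta\sum_bZ_{ib}\gamma^*_{Ub}+f_i ,
$$

where $\gamma_{Ub}^*$ is formed from $x_b^*$. The remainder $f_i$ consists of $n_i$ and of sums $K^{-1}J_U^P\sum_j(A_{ij}-p_j)\xi_j^P$. By (B.1), (B.2) and (C.1),

$$
\frac1N\sum_{i\in U}\|f_i\|_1\le C\eta^{3/2} \tag{C.2}
$$

on $[0,L]$, or on each cycle $n\ge2n_1$.

**Transient volleys.** Let $\hat t$ be the spike of the reference cell $U$ in $W$. For $i\in U_0$, introduce an auxiliary cell with the same initial voltage and with input

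$$
\hat g_U+\eta\sum_bZ_{ib}\gamma^*_{Ub}.
$$

This input and $\hat g_U$ are both within $C\eta/\beta$ of the circuit input. Subtract the two expansions given by Lemma A.1(a). The auxiliary cell fires at $\hat t+\eta\ell_i+O(\eta^2/\beta^2)$. By Lemma A.1(b), its mismatch with neuron $i$ is at most $C\|f_i\|_1$. Averaging gives (9).

**Sustained volleys.** Let $\hat t_n$ be the spike of the reference cell $U$ in cycle $n$. Put $u_{i,n}=v_i(s_n)-\hat v_U(s_n)$, or $u_{i,n}=1$ if $i$ is refractory at $s_n$.

Repeat the preceding comparison on cycle $n\ge2n_1$, starting the auxiliary cell at $v_i(s_n)$ and using (B.4). There are constants $A_b,B_b,B$, determined by the linearization about the periodic response, such that for $i\in U_0$,

$$
\begin{aligned}
u_{i,n+1}&=\lambda_Uu_{i,n}+\eta\sum_bA_bZ_{ib}+E_{i,n},\\
t_{i,n}-\hat t_n&=Bu_{i,n}+\eta\sum_bB_bZ_{ib}+E'_{i,n},
\end{aligned} \tag{C.3}
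$$

with

$$
|E_{i,n}|+\min\{1,|E'_{i,n}|\}\le C\big(\eta^{3/2}+u_{i,n}^2+\|f_i\|_{1,n}\big). \tag{C.4}
$$

The cycle has length $T+O(\eta)$ rather than $T$. This changes the voltage difference between the auxiliary and reference cells by $O(\eta|u_{i,n}|+\eta^2/\beta)$, which (C.4) absorbs. If $u_{i,n}$ is too large for Lemma A.1(a), then (C.4) holds trivially, because its left side is bounded.

It remains to bound $u_{i,n}^2$. For $n\ge3n_1$, inequality (B.5) gives

$$
|u_{i,n}|\le C(\eta/\beta+F_{i,n}),\qquad F_{i,n}=\sum_{k=2n_1}^{n-1}\lambda^{n-k}\|f_i\|_{1,k}.
$$

Since $u_{i,n}$ is bounded, it follows that $u_{i,n}^2\le C(\eta^2/\beta^2+F_{i,n})$. By (C.2), the right side of (C.4), summed over $U_0$ and divided by $N$, is therefore at most $C\eta^{3/2}$.

Iterate the first line of (C.3) from $n=3n_1$. For $n\ge4n_1$,

$$
u_{i,n}=\frac{\eta}{1-\lambda_U}\sum_bA_bZ_{ib}
$$

up to a mean error $C\eta^{3/2}$. Substitute this in the second line. The coefficient of $\eta Z_{ib}$ becomes $B_b+BA_b/(1-\lambda_U)$. This is the derivative of the spike time of the periodic response, namely $\chi_b$. Hence (9) holds with $\hat t=\hat t_n$. ∎

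## Appendix D. Discriminability and Capacity

### D.1. Two Preliminary Estimates

Call $i\in U_0$ *punctual* in a volley if $|t_i-\hat t-\eta\ell_i|\le w/4$. By (9), the number of members of $U_0$ that are not punctual is at most

$$
CK^{-3/4}N/w=CK^{\alpha-1/4}N\le\beta^2N. \tag{D.1}
$$

Next, fix odors $O,O'$ that are far apart, and a PN $i$ outside both. Let $Y_0,Y_1,Y_2$ count its inputs from the PNs outside $O\cup O'$, from $O\setminus O'$, and from $O'\setminus O$, respectively. These are independent binomial variables with success probability at most $1/3$. Moreover $\mathbb EY_0\ge cK$ and $\mathbb EY_2\ge\beta K$. Such a variable $Y$ takes any one value with probability at most $C/\sqrt{\mathbb EY}$. Since

$$
\ell_i(O')-\ell_i(O)=\eta(\chi_D-\chi_U)(Y_2-Y_1),
$$

nondegeneracy gives, for every interval $\mathcal J$ of length at most $16\omega$,

$$
\mathbb P\big(\ell_i(O')-\ell_i(O)\in\mathcal J\big)\le C\omega\beta^{-1/2}. \tag{D.2}
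$$

For different $i$ these variables depend on different rows of $A$, so they are independent.

### D.2. Proof of Theorem 4

**From latencies to the binding index.** Call $i\in U_0$ *reliable* in a trial if it is punctual in all but a fraction $\beta$ of the recorded cycles. By (D.1), all but $C\beta N$ undriven PNs are reliable.

Consider three reliable neurons. Let $\Delta$ be the diameter of their three values $\ell_i$, and let $k\in\{1,2\}$. All three neurons are punctual in a fraction at least $1-3\beta$ of the cycles. In such a cycle the diameter of their spike times is within $w/2$ of $\eta\Delta$, and these spikes are at distance at least $c$ from the adjacent cycles. In any other cycle each neuron fires a bounded number of times. Therefore

$$
\begin{aligned}
\Delta\le(k-\tfrac12)\omega\ &\Longrightarrow\ BI_{kw}\ge1-C\beta,\\
\Delta>(k+\tfrac12)\omega\ &\Longrightarrow\ BI_{kw}\le C\beta .
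\end{aligned} \tag{D.3}
$$

For part (a), discard the neurons that are unreliable in either trial. If $BI_w\ge0.1$ in the first trial, then $\Delta\le3\omega/2$. Hence $BI_{2w}\ge0.9$ in the second.

**The second property of good graphs.** Cover the range $[-C/\beta,C/\beta]$ of Theorem 3 by $Q\le C/(\beta\omega)$ disjoint bins of length $\omega/2$. Fix odors $O,O'$ that are far apart and a map $F$ from bins to bins. Say that a PN $i\notin O\cup O'$ is *predicted* if $\ell_i(O)$ lies in some bin $k$ and $\ell_i(O')$ lies within $3\omega$ of the bin $F(k)$.

For a given $k$, this forces $\ell_i(O')-\ell_i(O)$ into an interval of length $7\omega$. That event does not involve $Y_0$. Given all the other input counts, $\ell_i(O)$ falls in bin $k$ with probability at most $C\omega$, because it contains the term $\eta\chi_UY_0$ and $\chi_U\ne0$. Summing over $k$ and using (D.2), we obtain

$$
\mathbb P(i\text{ is predicted})\le CQ\,\omega^2\beta^{-1/2}\le C\omega\beta^{-3/2}\le K^{-0.9\alpha}.
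$$

By independence, at least $5N/(\alpha\log K)$ neurons are predicted with probability at most $2^Ne^{-4.5N}$. There are at most $4^N$ pairs of odors, and at most $Q^Q\le e^K\le e^N$ maps $F$. So, with probability at least $1-e^{-N}$, fewer than $5N/(\alpha\log K)$ neurons are predicted for every choice of $(O,O',F)$. When the circuit has a nondegenerate stable rhythm, we require this of good graphs as well.

**Construction of the triplets.** Remove from $R$ the at most $C\beta N$ neurons outside $U_0(O)\cap U_0(O')$. Sort the rest into bins according to $\ell_i(O)$. As long as some bin contains three neurons, two of whose values $\ell_i(O')$ differ by more than $3\omega$, remove those three as a triplet.

When this process stops, each bin either contains at most two neurons or has all its remaining values $\ell_i(O')$ in an interval of length $3\omega$. The neurons in bins of the second kind are all predicted by a single map $F$. The number of ungrouped members of $R$ is thus at most

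$$
C\beta N+2Q+\frac{5N}{\alpha\log K}\le\frac{6N}{\alpha\log K}.
$$

Each triplet has $\Delta\le\omega/2$ under $O$ and $\Delta>3\omega$ under $O'$. Because the triplets are disjoint, at most $C\beta N$ of them contain an unreliable neuron in any good trial. Part (b) follows from (D.3). ∎

### D.3. Proof of Theorem 5

Here $o(1)$ refers to $K\to\infty$, uniformly in $N\ge4K$. The number of odors disjoint from $R$ is $e^{(H+o(1))N}$. Note that $\beta^{3/4}N=o(|R|)$. The graph and the trial are both good except with probability $3e^{-N}$.

**The case $q>H$.** Say that an odor $O'$ disjoint from $R$ *fits* if, for some real $\theta$,

$$
|\ell_i(O')-\omega o_i-\theta|\le2\omega
$$

for all but $\beta^{3/4}N$ members of $R$. The observer names any odor that fits.

For a good graph and trial, the true odor $O$ fits. Indeed, every punctual neuron satisfies the inequality with $\theta=(t_{\rm med}-\hat t)/\eta$.

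Suppose that an odor $O'$ far from $O$ also fits. Then the differences $\ell_i(O')-\ell_i(O)$ lie within $8\omega$ of one another on a subset of $R$ of size $(1-o(1))|R|$. For fixed $O,O'$, this event depends only on the graph. Sum over the subset, condition on its first member, and use (D.2). The probability is at most

$$
2^{|R|}\big(C\omega\beta^{-1/2}\big)^{(1-o(1))|R|}=e^{-(q-o(1))N}.
$$

A union bound over $O'$ shows that the observer fails with probability at most $e^{-(q-H-o(1))N}+3e^{-N}$.

**The case $q<H$.** For a good graph and trial, all but $C\beta N$ members of $R$ satisfy $|t_i-\hat t|\le C\eta/\beta$. So does the median. For these members, $|o_i|\le C/(\beta\omega)$. Each remaining entry takes at most $C/w$ values. The observation therefore lies in a fixed set of cardinality at most

$$
2^{|R|}\Big(\frac{C}{\beta\omega}\Big)^{|R|}\Big(\frac Cw\Big)^{C\beta N}=e^{(q+o(1))N}.
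$$

Any one answer succeeds for at most $\big(\sum_{k\le\beta N}\binom Nk\big)^2=e^{o(1)N}$ odors. Condition on the graph and on any randomness used by the observer. Since the odor is uniform, the probability of success is at most $e^{-(H-q-o(1))N}+3e^{-N}$. ∎

## Appendix E. Existence of a Stable Rhythm

We prove Theorem 1. In this appendix $C$ and $c$ do not depend on $\Lambda$, and all estimates are locally uniform in $\kappa$ and $M_a$.

Choose $V^*<V_T$ larger than $V_U$, $V_I$, $v_U^0$ and $v_I^0$. Let $\Sigma$ be the set of states at which $D$ reaches threshold, before its spike is added, with $U$ and $I$ free and

$$
v_U,v_I\in[\varepsilon_S,V^*],\qquad \Lambda y^E,\ \Lambda y^F,\ y^S\in[0,B]^2 .
$$

We measure distances on $\Sigma$ in these coordinates. The constant $B$ is chosen in Step 2.

**Step 1: the volley.** Write the time since the spike of $D$ as $\Lambda^{-1/2}\theta$, and put $\psi_a=-\tau\sigma_E^2\log(\varepsilon_E-v_a)$. Until $I$ fires, only the excitation from the new spikes is unbounded as $\Lambda\to\infty$. For bounded $\theta$, equation (1) gives

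$$
\frac{d\psi_U}{d\theta}=\frac\theta3+O(\Lambda^{-1/2}),\qquad
\frac{d\psi_I}{d\theta}=\kappa\,\frac{\theta+2(\theta-\theta_U)_+}{3}+O(\Lambda^{-1/2}),
$$

where $\theta_U$ corresponds to the spike of $U$.

To reach threshold, each $\psi_a$ must increase by an amount in a fixed interval $[a_1,a_2]\subset(0,\infty)$. Take $\kappa_0=a_1/a_2$. Then $U$ fires before $I$. Both fire at values of $\theta$ in $[c,C]$, with $\dot v\ge c\Lambda^{1/2}$.

Consider two points of $\Sigma$ at distance $\Delta$. By (A.1), the spike times of $U$ differ by at most $C\Lambda^{-1/2}\Delta$. This changes the input of $I$ by at most $C\Lambda^{1/2}\Delta$, over a time $C\Lambda^{-1/2}$. So the spike times of $I$ also differ by at most $C\Lambda^{-1/2}\Delta$.

**Step 2: the return.** From now on, measure time from the spike of $I$. For $t\ge r/2$ and until the next spike,

$$
g_a^F\ge M_a\Lambda k_F(t),\qquad g_a^E-G_a\le3\Lambda k_E(t)\le C'\Lambda k_F(t).
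$$

The last inequality uses $\sigma_E<\sigma_F$, and $C'$ does not depend on $M_a$. Take $M_0=2C'(\varepsilon_E-\varepsilon_R)/(\varepsilon_R-\varepsilon_F)$. A free cell with $v\ge\varepsilon_R$ then satisfies

$$
\tau\dot v\le(1+G_a)(V_a-v)-c\Lambda k_F(t). \tag{E.1}
$$

Hence, after release, $v_U\le V_U$ and $v_I\le V_I$ until $D$ fires again.

Let $T_\Lambda\sim\sigma_F\log\Lambda$ be the larger root of $\Lambda k_F(t)=1$. By (E.1), $D$ cannot fire before $T_\Lambda-C$. For bounded $u=t-T_\Lambda$, its input converges to $(G_D,M_De^{-u/\sigma_F},0)$, uniformly over $\Sigma$. Equation (1) forgets initial values at rate at least $1/\tau$. So $v_D$, continued without reset, converges to the unique bounded solution $v_\infty(u)$ of the limiting equation on $\mathbb R$.

The instantaneous equilibrium of that equation increases strictly from $\varepsilon_F$ to $V_D$. The solution $v_\infty$ is a weighted average of its past values, so $v_\infty'>0$. Thus $v_\infty$ crosses $V_T$ at a single point $u^*$, and $D$ fires at $T_\Lambda+u^*+o(1)$ with slope at least $c$.

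At that time $\Lambda x^F\to e^{-u^*/\sigma_F}$, and the other five synaptic coordinates tend to zero. With $B=1+e^{-u^*/\sigma_F}$, the return map sends $\Sigma$ into itself.

**Step 3: contraction.** Fix $\sigma\in(\sigma_E,\sigma_F)$ and put $t_1=\sigma\log\Lambda$. Take two solutions starting in $\Sigma$ at distance $\Delta$, and align their spikes of $I$. The new inhibition is then identical in both. By Step 1, for $t\ge r/2$ their inputs and scaled synaptic coordinates differ by at most

$$
C\Delta\big(\Lambda(1+t)e^{-t/\sigma_E}+e^{-ct}\big).
$$

Their voltages at time $t_1$ differ by at most $C\Lambda\Delta$. On $[t_1,t_1+1]$ we have $g^F\ge\Lambda^c$. On $[t_1,\infty)$, both the displayed bound and its integral are at most $\Lambda^{-c}\Delta$. By (A.1), the voltages differ by at most $C\Lambda^{-c}\Delta$ after time $t_1+1$.

Near the next crossing of $D$, its slope is at least $c$ and all coordinates have bounded speed. So the return map has Lipschitz constant $C\Lambda^{-c}$, and the return time is Lipschitz.

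The unique fixed point gives a periodic solution with one spike per cell. We take its state at time $t_1$ as $\bar X(0)$. Nearby states reach $\Sigma$ with Lipschitz dependence. Their successive return times then differ from $T$ by a geometrically decreasing sequence, whose sum supplies the shift $s$ in (R1). The onset solution also reaches $\Sigma$, since $V_D>V_T$ while $U$ and $I$ stay below $V^*$. All its spikes have positive slope. This proves (R1).

**Step 4: entrainment.** Consider a single cell over the period $[t_1-T,t_1]$, with an input within $\delta$ of $\bar g_a$ in $L^1$. Here $\delta$ may be small depending on $\Lambda$.

On $[r/2,t_1]$, the right side of (E.1) is at most $-(v-\varepsilon_R)$. Whatever the initial state, it follows that

$$
(v(t)-\varepsilon_R)_+\le(V_T-\varepsilon_R)e^{-(t-r/2)/\tau}+C\delta
$$

on this interval. So the cell does not fire in $[r,t_1]$, and is free on $[2r,t_1]$. Since $\int_{2r}^{t_1}\bar g_a^F\ge c\Lambda$, it ends within $Ce^{-c\Lambda}+C\delta\le\Lambda^{-1}$ of the periodic response.

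Now let the cell start a period within $\Delta\le\Lambda^{-1}$ of the periodic response. By Steps 1 and 2, the periodic voltage, continued through threshold, has slope at least $c$ from the time it passes $V_T-c$ until $c\Lambda^{-1/2}$ after its spike. For $D$, this holds because only excitation is added during that time. For $U$ and $I$, it holds because the slope at the spike is of order $\Lambda^{1/2}$ and the inputs have Lipschitz constants $O(\Lambda)$.

The cell therefore fires within $C(\Delta+\delta)$ of the periodic spike. After release the voltages differ by at most $C\Lambda(\Delta+\delta)$, and by (E.1) no further spike occurs. At the end of the period the difference is at most

$$
C\Lambda e^{-c\Lambda}(\Delta+\delta)+C\delta\le\Delta/2+C\delta .
$$

Taking $\delta=0$ gives $|\lambda_a|\le1/2$. Iterating gives the rest of (R2).

**Step 5: nondegeneracy.** The prefactor in (5) is the same for $b=D$ and $b=U$, and both integrands are nonnegative.

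Between the spikes of $D$ and $U$, Step 1 gives $\int\Gamma\le C$ and $\int\Lambda\bar x_D^E\ge c$. So the integral for $b=D$ is at least $c$.

For $b=U$, only earlier volleys contribute, and $\Lambda\bar x_U^E\le C\Lambda(1+t)e^{-t/\sigma_E}$. The part of the integral before $t_1$ is damped by a factor at most $e^{-\Lambda^c/\tau}$. The part after $t_1$ is at most $C\Lambda^{-c}$. This integral therefore tends to zero, and $\chi_D<\chi_U<0$ for large $\Lambda$. ∎
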